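# The Statistical-Query Cost of Replacing Labels by Same/Different Pairs

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, semi-supervised learning, statistical queries, lower bounds, log-rank conjecture.

**Abstract.** In the model of Board and Pitt (1989), $r$ disjoint concepts over $n$ variables are learned from random pairs marked *same* or *different*. We ask what this loss of labels costs for classes that are learnable from statistical queries in polynomial time under every distribution. We construct such a class for which no statistical-query algorithm working from pairs has cost $2^{r^{o(1)}}\mathrm{poly}(n)$. In particular, none is polynomial in $n$ and $r$. Conversely, every such class can be learned from pairs, by statistical queries, in time $r^{O(r)}\mathrm{poly}(n,1/\epsilon)$. Finally, a general statistical-query bound that is quasi-polynomial in $r$ and in the labeled query complexity would imply the log-rank conjecture.

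## 1. Introduction

Board and Pitt (1989) asked how much of the teacher in Valiant's (1984) model is needed. Their teacher names no concepts, and reports only whether two random examples belong to the same one. They showed that several classes of formulas remain learnable when the number $r$ of concepts is fixed. They asked whether this holds for all learnable classes, and whether the running times for their classes can be made polynomial in $r$.

Behind both questions is the possibility that pairs can replace labels at a polynomial price. The statistical query (SQ) model of Kearns (1998) is a natural place to test this. It covers monomials, $k$CNF, $k$DNF and $k$-decision lists, and its algorithms tolerate random label noise. Moreover, pairs reveal every statistic of the labeled data, up to one unknown rotation of the $r$ labels.

We show that the price is not polynomial. There is a class, SQ-learnable in polynomial time under every distribution, with the following property. For every $b$ there is an $\eta>0$ such that no SQ algorithm learns the class from pairs at cost $O(n^b2^{r^\eta})$. The result is unconditional. It concerns SQ algorithms only, and the class is built for the purpose, so it says nothing about monomials or decision lists.

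We also show that every SQ-learnable class can be learned from pairs in time $r^{O(r)}\mathrm{poly}(n,1/\epsilon)$. In the algorithms of Board and Pitt for monomials, $k$CNF and decision lists, the exponent of $n$ grows with $r$. Here it does not. Thus, for SQ algorithms in which the exponent of $n$ is a sufficiently large constant, the worst-case price of losing the labels is $2^{r^{\Theta(1)}}$.

A bound quasi-polynomial in $n$ and $r$ together remains possible. We prove that a general bound of this kind on query complexity would settle the log-rank conjecture of Lovász and Saks (1988).

Later work on pairwise supervision treats two-class risk minimization (Bao, Niu, & Sugiyama, 2018), practical multiclass methods (Hsu et al., 2019), and consistent estimation of mixtures (Ritchie, Vandermeulen, & Scott, 2020). It does not address the general reduction studied here. Patel (2026) and Barzilai (2026) give distribution-free learnable classes that defeat a different restriction, that of fixed linear representations.

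Our lower bound uses the near-orthogonality method of Blum et al. (1994), moment matching in the style of Diakonikolas, Kane, and Stewart (2017), and the polynomial designs of Nisan and Wigderson (1994). The difficulty is to hide the concepts from pairs while keeping them learnable under *every* distribution. Treating heavy points separately follows Feldman's (2017) learner for lines. The upper bound combines low-degree multicalibration (Gopalan, Kim, Singhal, & Zhao, 2022) with the device of running a learner against a reference distribution (Feldman, 2017).

Section 2 gives definitions. Sections 3 and 4 prove the lower bound, and Section 5 the upper bound. Section 6 treats the log-rank conjecture, and Section 7 lists open problems.

## 2. Notation, definitions, and background

A concept class is a family $F=\cup_n F_n$, where $F_n$ consists of subsets of $\{0,1\}^n$. A *statistical query* of tolerance $\tau$ to a distribution is a function into $[-1,1]$. Any number within $\tau$ of its expectation is a valid answer.

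**Definition 2.1.** An *SQ learner* for $F$ is a deterministic algorithm that queries the distribution of $(x,f(x))$, $x\sim D$. For every $f\in F_n$, every $D$, every $\epsilon$, and all valid answers, it outputs $f'\in F_n$ with $D(f\oplus f')\le\epsilon$. The class is *SQ-learnable* if the running time, the time to evaluate queries and hypotheses, and $1/\tau$ are polynomial in $n$ and $1/\epsilon$.

An *instance* of semi-supervised learning (ss-learning) consists of disjoint, possibly empty, concepts $f_1,\dots,f_r\in F_n$ and a distribution $D$ on their union. Write $c(x)=a$ if $x\in f_a$. A *labeled pair* is $(x,x',b)$, where $x,x'\sim D$ are independent and $b=1[c(x)=c(x')]$.

Following Board and Pitt, a collection $\mathcal G$ of sets is *$\epsilon$-close* to the instance if, for some $\mathcal G'\subseteq\mathcal G$ and some injection $I$ of $\mathcal G'$ into the concepts, the error points have mass at most $\epsilon$. A point is an error if it lies outside $\cup\mathcal G'$, in some $g\oplus I(g)$, or in two members of $\mathcal G$.

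**Definition 2.2.** A *pair algorithm* is a possibly randomized algorithm that makes statistical queries to the distribution of labeled pairs. It has *cost* $T$ if it makes at most $T$ queries, of tolerance at least $1/T$, and outputs at most $T$ sets. The sets and the computation are unrestricted. It *succeeds* on an instance if, against every valid oracle, its output is $1/2$-close with probability at least $1/2$.

We use the following results.

**Theorem 2.3.**

1. Let $\gamma$ be the standard Gaussian density and $\|u\|_\gamma=\int|u|\gamma$. Polynomials $u$ of degree at most $m$ satisfy $\|u'\|_\gamma\le C_0\sqrt m\,\|u\|_\gamma$, with $C_0$ absolute.
2. If $p$ has degree $j$ on the uniform cube and $w\ge2$, then $\|p\|_w\le w^{j/2}\|p\|_2$.
3. Given $E\subseteq\mathbb F_q^2$, one can list in time $\mathrm{poly}(q)$ all polynomials of degree less than $K\le q$ whose graphs contain more than $\sqrt{K|E|}$ points of $E$.
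4. For real matrices $A,B$ of the same shape, some orthogonal $O$ has $\|A-OB\|_F^2\le\|A^TA-B^TB\|_{\rm tr}$.
5. Every distribution on $\{0,1\}^d$ can be conditioned on an event of probability at least $1/2$ so that $\langle w,x\rangle^2\le\mathrm{poly}(d)\,\mathbb E\langle w,\cdot\rangle^2$ for all $w$ and all $x$ in the new support.
6. A $0/1$ matrix of rank at most $d$ in which at most a fraction $1/(4d+4)$ of the entries are zero has a monochromatic rectangle of density at least $1/8$.

Part 1 is Freud's Markov–Bernstein inequality (see Lubinsky, 2007, Section 7). Part 2 is due to Bonami (1970) and part 3 to Guruswami and Sudan (1999). Part 4 follows from Powers and Størmer (1970). Part 5 is due to Dunagan and Vempala (2004), and part 6 to Gavinsky and Lovett (2014).

## 3. A lower bound for ss-learning

**Theorem 3.1.** There are a constant $C$ and an SQ-learnable class $F$, whose concepts have polynomial-size circuits, with the following property. For all integers $k\ge1$ and $K\ge\max(k^2,C)$ there are
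$$n\le K^{CK/k^2}\qquad\text{and}\qquad r\le K^{Ck}$$
such that every pair algorithm that succeeds on all instances with $r$ concepts from $F_n$ has cost greater than $K^K$.

**Corollary 3.2.** Consider pair algorithms that succeed on all instances from $F$.

1. For every $b$ there is an $\eta>0$ such that none has cost $O(n^b2^{r^\eta})$.
2. For infinitely many $m$, each has cost $m^{\Omega((\log m/\log\log m)^2)}$ for some $n,r\le m$.

*Proof.* For part 1, fix $k$ with $k^2\ge2Cb$ and put $\eta=1/(2Ck)$. As $K\to\infty$ we have $n^b2^{r^\eta}\le K^{K/2}2^{\sqrt K}=o(K^K)$. For part 2, take $K=k^3$ and $m=K^{Ck}$. □

The idea of the proof is as follows. Each concept is attached to a hidden, nearly Gaussian statistic $y$. Its examples have a density that agrees with a multiple of $y^{2k}$ in the first $K$ moments. Since $y^{2k}$ has low degree, $K^{O(k)}$ concepts can be arranged so that its contribution to pairs is the same in every instance. Pairs must therefore use degree greater than $K$. On the other hand, the zero of order $2k$ lets us remove all examples from an interval of width about $k/\sqrt K$. No distribution on the concept can refill this hole, and with labels it is visible at degree $O(K/k^2)$.

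We first isolate what makes instances hard for pairs.

**Definition 3.3.** A *scheme* consists of a finite probability space $X$ and functions $p_{s,a}:X\to[0,1]$, for $s\in[S]$ and $a\in[r_0]$, with $u_s=\sum_ap_{s,a}\le1$. Put
$$U_s(x,x')=u_s(x)u_s(x'),\qquad V_s(x,x')=\sum_ap_{s,a}(x)p_{s,a}(x').$$
The scheme is *concealing, with density $\alpha$*, if $\mathbb Eu_s=\alpha$ for every $s$, and there are functions $0\le V\le U\le1$ on $X^2$ such that the $U_s-U$ are pairwise orthogonal, and so are the $V_s-V$.

A *realization* of a scheme has domain $[N]$, where $N=S^5$. Draw 8-wise independent points $x_z\in X$ for $z\in[N]$. Independently draw 8-wise independent seeds $\xi_{s,z}$. Use $\xi_{s,z}$ to choose a label $c_s(z)$. It equals $(a,i)\in[r_0]\times[128]$ with probability $p_{s,a}(x_z)/128$, and equals $\bot$ with the remaining probability. Instance $s$ has the $r=128r_0$ concepts $c_s^{-1}(a,i)$, and $D_s$ is uniform on their union.

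**Lemma 3.4.** Suppose that a scheme is concealing, $S$ is sufficiently large, and $r,1/\alpha\le S^{0.01}$. With probability at least $1-7/S$ over the realization, no pair algorithm of cost $S^{1/5}$ succeeds on all $S$ instances.

*Proof.* Regard $U$ and $V$ as functions on $[N]^2$ through $z\mapsto x_z$, and use the uniform inner product on $[N]^2$. Put
$$\tilde U_s=1[c_s(z)\ne\bot,\ c_s(z')\ne\bot]-U,\qquad \tilde V_s=1[c_s(z)=c_s(z')\ne\bot]-V/128.$$
Both are bounded by 1. If $s\ne s'$ and $z\ne z'$, then $(\tilde U_s\tilde U_{s'})(z,z')$ has mean zero, by orthogonality. Two such terms with four distinct indices are independent. Hence $\mathbb E\langle\tilde U_s,\tilde U_{s'}\rangle^2\le6/N$, and likewise for $\tilde V$.

Let $\alpha_s$ be the fraction of $z$ with $c_s(z)\neq\bot$. By Chebyshev's inequality, with probability at least $1-7/S$ all these inner products and all the $\alpha_s-\alpha$ have absolute value at most $1/S$. Fix such a realization.

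Both Gram matrices now have norm at most 2. Say that $\psi:[N]^2\to[-2,2]$ *exposes* $s$ if $|\langle\psi,\tilde U_s\rangle|$ or $|\langle\psi,\tilde V_s\rangle|$ exceeds $S^{-1/4}$. Each $\psi$ exposes at most $16\sqrt S$ instances.

Write a query as $\psi_0(z,z')+b\,\psi_1(z,z')$. Its value on instance $s$ is
$$\alpha_s^{-2}\big(\langle\psi_0,U+\tilde U_s\rangle+\langle\psi_1,V/128+\tilde V_s\rangle\big).$$
The *reference answer* is $\alpha^{-2}(\langle\psi_0,U\rangle+\langle\psi_1,V/128\rangle)$. Unless $\psi_0$ or $\psi_1$ exposes $s$, its error is $O(S^{-0.23})$, so it is valid. Let the oracle give this answer whenever it is valid.

Fix the algorithm's coins and run it on reference answers. Delete from each output set the points that lie in another output set, so that the resulting sets $g$ are disjoint. The queries and the functions $1_{g\times g}$ together expose $o(S)$ instances. On any other instance $s$ the algorithm follows this same run, and for each concept $f$ of that instance,
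$$\alpha_s^2D_s(g\cap f)^2\le\langle1_{g\times g},V/128+\tilde V_s\rangle\le\alpha_s^2D_s(g)^2/128+2S^{-1/4}.$$
The last step uses $V\le U$. Thus $D_s(g\cap f)\le D_s(g)/11+O(S^{-0.115})$. Summing over at most $r$ matched pairs, the points that are not errors have mass at most $1/11+o(1)$. Averaging over the coins gives an instance on which the algorithm fails with probability $1-o(1)$. □

For the rest of this section and the next, $K\geq k^2$ is sufficiently large, and $q$ is the power of two in $[K^{40},2K^{40})$. Asymptotic estimates are uniform in $k$. Let $y$ be $q^{-1/2}$ times a sum of $q$ independent random signs, and put
$$L(y)=y^{2k}/\mathbb Ey^{2k},\qquad\text{so that }0\le L\le q^k\text{ on the support of }y.$$

**Lemma 3.5.** There is an absolute $c_0\in(0,1/2]$ such that, with $h=c_0k/\sqrt K$, some function $P$ on the support of $y$ satisfies:

- $0\le P\le2L$;
- $P(y)=0$ for $|y|<h$;
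- $\mathbb E[(P-L)v]=0$ for every polynomial $v$ of degree at most $K$.

*Proof.* We first show that every $u=Lv$ with $\deg v\le K$ satisfies
$$\mathbb E\big[|u|1_{|y|<h}\big]\le\mathbb E\big[|u|1_{|y|\ge h}\big].\tag{1}$$
The polynomial $u$ has degree at most $3K$ and vanishes to order $2k$ at 0. On $[-2h,2h]$ the density $\gamma$ varies by a factor less than 2. Taylor's formula and Theorem 2.3(1) give
$$\int_{-2h}^{2h}|u|\gamma\le\frac{2(2h)^{2k}}{(2k)!}\|u^{(2k)}\|_\gamma\le2(\sqrt3\,e\,c_0C_0)^{2k}\|u\|_\gamma\le\tfrac14\|u\|_\gamma$$
when $c_0$ is small.

We transfer this to the binomial law. Using $|y|\le y\tanh y+1$ and integrating by parts,
$$\|yu\|_\gamma\le\|u'\|_\gamma+2\|u\|_\gamma=O(\sqrt K)\|u\|_\gamma.$$
So the region $|y|>K-1$ contributes $o(\|u\|_\gamma)$ to $\|u\|_\gamma$, and $|u|\gamma$ has total variation $O(\sqrt K)\|u\|_\gamma$. Riemann sums for $|u|\gamma$ with mesh $\Delta=2/\sqrt q$ therefore have error $o(\|u\|_\gamma)$. By Stirling's formula, each grid point with $|y|\le K$ has probability $(1+o(1))\Delta\gamma(y)$. It follows that $\mathbb E|u|\ge(1-o(1))\|u\|_\gamma$, while the left side of (1) is at most $(1/4+o(1))\|u\|_\gamma$. This proves (1).

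By (1), the functional $u1_{|y|\ge h}\mapsto\mathbb E[u1_{|y|<h}]$ is well defined and has norm at most 1 with respect to $L^1$. By the Hahn–Banach theorem it is represented by a function $\psi$ with $|\psi|\le1$. Take $P=L(1+\psi)1_{|y|\ge h}$. □

The conditions on $P$ form a rational linear program of size $\mathrm{poly}(q)$, since moments may be taken in the integer $\sqrt q\,y$. We may thus take $P$ rational, and choose $M\in[2q^k,4q^k]$ so that the values of $P/M$ are dyadic with $\mathrm{poly}(q)$ bits.

Let $X=\{\pm1\}^{\mathbb F_q\times\mathbb F_q}$, with the uniform measure. A polynomial $\varphi$ over $\mathbb F_q$ of degree less than $K$ has a graph $\Gamma_\varphi\subseteq\mathbb F_q^2$ and a statistic
$$y_\varphi(x)=q^{-1/2}\sum_{e\in\Gamma_\varphi}x_e.$$
Write $\varphi=(s,a)$, where $a$ lists the lowest $4k$ coefficients and $s$ lists the others. Then $r_0=q^{4k}$ and $S=q^{K-4k}$. Define
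$$p_{s,a}(x)=P(y_{(s,a)}(x))/(r_0M).$$

**Lemma 3.6.** This scheme is concealing, with density $1/M$.

*Proof.* We have $P\le M$ and $\mathbb EP=\mathbb EL=1$. Define $U$ and $V$ by replacing $P$ with $L$ in the formulas for $U_s$ and $V_s$. Since $0\le L\le M$, we have $0\le V\le U\le1$. Each monomial of $L(y_\varphi(x))$ or of $L(y_\varphi(x))L(y_\varphi(x'))$ involves at most $4k$ values of $\varphi$. For uniform $a$ these values are independent and uniform. Hence $U$ and $V$ do not depend on $s$.

The function $L(y_\varphi)$ has Fourier degree at most $2k$. The function $(P-L)(y_\varphi)$ is symmetric in the coordinates of $\Gamma_\varphi$, so by Lemma 3.5 its Fourier support consists of subsets of $\Gamma_\varphi$ with more than $K$ elements. Such a set lies in only one graph. Every character of $X^2$ that occurs in $U_s-U$ or $V_s-V$ thus has a component of size greater than $K$, and each such component determines $s$. Different instances therefore have disjoint Fourier supports. □

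We now choose a realization with a short description. Put
$$\ell=\lceil32/h^2\rceil,\qquad J=4\ell=O(K/k^2),\qquad t=q^{3J}.$$
Take two independent random polynomials of degree less than $t$ over a field of size $2^{\mathrm{poly}(q)}$. Read $x_z$ from the value of the first at $z$, and $\xi_{s,z}$ from the value of the second at $(s,z)$. The seed supplies a uniform label $(a,i)$, and bits with which to accept that label with probability $P(y_{(s,a)}(x_z))/M$. Both families are $t$-wise independent.

Let $\sigma$ be a self-delimiting description of $k$, $K$, $P/M$, the fields and the two polynomials. Encode the point $z$ as $(\sigma,z)$, padded to length $n=q^{C_1J}$, where $C_1\ge4$ is a sufficiently large constant. Each concept then has a circuit of size $\mathrm{poly}(n)$.

For each $(k,K)$, fix one $\sigma$ satisfying the conclusions of Lemma 3.4 and of Lemma 4.2 below. Let $F_n$ consist of the concepts so obtained on $\{0,1\}^n$, together with all sets of at most $n$ points. The bounds on $n$ and $r$ in Theorem 3.1 hold, and $S^{1/5}>K^K$. It remains to show that $F$ is SQ-learnable.

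## 4. Learning the hard class from labels

Call a distribution *$m$-spread* if no point has mass greater than $1/m$. We first reduce learning to the case of spread distributions.

**Lemma 4.1.** Let $\mathcal C$ be a class on $\{0,1\}^n$. Suppose that a procedure, given $Q$ queries of tolerance $1/Q$ to any $m$-spread distribution supported on $f\in\mathcal C$, lists at most $Q$ members of $\mathcal C$, one of which is $f$. Then $\mathcal C$, together with all sets of at most $m$ points, has an SQ learner making $O(nm/\epsilon+Q)$ queries of tolerance $\Omega(\epsilon/(m+Q))$. The additional time is polynomial.

*Proof.* Put $\theta=\epsilon/(4m)$. Starting from the empty prefix, estimate within $\theta/4$ the mass of the positive examples with a given prefix. Extend those prefixes whose estimate is at least $3\theta/4$. At most $2/\theta$ prefixes of each length survive. We obtain a set $Y\subseteq f$ containing every positive point of mass at least $\theta$.

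Estimate $D(f\setminus Y)$ within $\epsilon/4$. If $|Y|\le m$ and the estimate is at most $3\epsilon/4$, output $Y$. This always happens when $|f|\le m$.

Otherwise $f\in\mathcal C$. If $|Y|>m$, the uniform distribution on $Y$ is $m$-spread. If not, then $D(f\setminus Y)\ge\epsilon/2$, and $D$ conditioned on $f\setminus Y$ is $m$-spread. Queries to this conditional distribution are ratios of ordinary queries. Run the procedure, estimate each candidate's error within $\epsilon/2$, and output the best. □

For a distribution $\mu$ on $[N]$ and a set $A\subseteq\mathbb F_q^2$, put $\mu_A=\mathbb E_{z\sim\mu}\prod_{e\in A}(x_z)_e$. The next two lemmas show that these moments are small in total, but noticeable on the graph belonging to the target.

**Lemma 4.2.** With probability $1-o(1)$ over $\sigma$, every $n$-spread $\mu$ satisfies $\sum_{|A|=j}\mu_A^2\le K^{2j}$ for $1\le j\le J$.

*Proof.* By duality it suffices to show that $\mathbb E_\mu p(x_z)\le K^j$ for every homogeneous multilinear $p$ of degree $j$ with $\|p\|_2=1$. These polynomials form a unit sphere in dimension at most $q^{2j}$, and satisfy $|p|\le q^j$ on $X$. Take a $q^{-j}$-net of the sphere, of size at most $(3q^j)^{q^{2j}}$.

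Put $w=\lceil2\log_2N\rceil=O(K\log K)$. By Theorem 2.3(2), $\Pr[|p(x_z)|>2w^{j/2}]\le N^{-2}$. The probability that this event occurs for $t$ values of $z$ is at most $\binom NtN^{-2t}\le N^{-t}$. A union bound over all the nets excludes this with probability $1-o(1)$.

Every $p$ is pointwise within 1 of a net point. Since $n\ge q^{4J}$,
$$\mathbb E_\mu p(x_z)\le2w^{j/2}+tq^j/n+1\le K^j.\qquad□$$

**Lemma 4.3.** If $|y_\varphi(x_z)|\ge h$ on the support of $\mu$, then for some $1\le j\le J$,
$$\sum_{A\subseteq\Gamma_\varphi,\ |A|=j}|\mu_A|\ \ge\ \binom qj^{1/2}K^{-4j}.$$

*Proof.* Let $\kappa_j=\binom qj^{-1/2}\sum_{A\subseteq\Gamma_\varphi,|A|=j}\prod_{e\in A}x_e$. These are the orthonormal polynomials in $y=y_\varphi$, and
$$y\kappa_j=b_{j+1}\kappa_{j+1}+b_j\kappa_{j-1},\qquad b_j=\sqrt{j(q-j+1)/q}.$$
For $1\le j\le q/2$ the $b_j$ increase, and $1\le b_j\le\sqrt j$. Norms below are in $L^2(X)$.

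Put $w_0=1$ and $w_{i+1}=-w_ib_{2i+1}/b_{2i+2}$, so that $|w_i|$ decreases. Let $v=\sum_{i<\ell}(1-i/\ell)w_i\kappa_{2i}$. The recurrence gives $yv=\ell^{-1}\sum_{i<\ell}w_ib_{2i+1}\kappa_{2i+1}$. Therefore
$$\|yv\|^2\le\frac2\ell\sum_{i<\ell}w_i^2,\qquad\|v\|^2\ge\frac14\sum_{i\le\ell/2}w_i^2\ge\frac18\sum_{i<\ell}w_i^2.$$
Rescale so that $\|v\|=1$. Then $\|yv\|^2\le16/\ell\le h^2/2$. Write
$$R=(y^2-h^2)v^2=\sum_{j\le J}R_j\kappa_j.$$
We have $R_0\le-h^2/2$, whereas $\mathbb E_\mu R\ge0$.

On polynomials of degree at most $2J$, multiplication by $y$ has norm at most $2\sqrt{2J+1}\le K-1$. The recurrence then gives $\|\kappa_jv\|\le K^j$ for $j\le J$, by induction. Also $\|(y^2-h^2)v\|\le K$. By Cauchy–Schwarz, $|R_j|\le K^{j+1}$.

If $|\mathbb E_\mu\kappa_j|\le K^{-4j}$ held for all $1\le j\le J$, we would have $\mathbb E_\mu R\le-h^2/2+2K^{-2}<0$. So it fails for some $j$, and the lemma follows. □

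Put $\vartheta=K^{-6}$.

**Decoding Algorithm**

1. Read $\sigma$ from the means of the leading bits.
2. For each $A$ with $|A|\le J$, obtain an estimate $\hat\mu_A$ within $q^{-3J}$.
3. For each $1\le j\le J$, define weights on sequences $\omega$ of at most $j$ points of $\mathbb F_q^2$. A sequence of length $j$ has $W(\omega)=|\hat\mu_A|$ if it lists a $j$-element set $A$, and $W(\omega)=0$ otherwise. A shorter sequence has $W(\omega)^2=\sum_eW(\omega e)^2$.
4. For each shorter sequence with $W(\omega)>0$, apply Theorem 2.3(3) to
$$E=\{e:W(\omega e)\ge\vartheta W(\omega)/(2\sqrt q)\}.$$
5. List the 128 concepts belonging to each polynomial found.

**Lemma 4.4.** If $\mu$ is $n$-spread and is supported on a concept of the realization, the algorithm lists that concept.

*Proof.* Let the concept belong to $\varphi$, and put $\Gamma=\Gamma_\varphi$. Since $P$ vanishes for $|y|<h$, Lemma 4.3 applies. For the $j$ it provides, Lemmas 4.2 and 4.3 give
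$$W(\emptyset)\le2\sqrt{j!}\,K^j,\qquad\sum_{\omega\in\Gamma^j}W(\omega)\ge\tfrac12\,j!\binom qj^{1/2}K^{-4j}.$$
Since $j!\binom qj\ge(q/2)^j$, the second quantity is at least $(\vartheta\sqrt q)^jW(\emptyset)>0$. So some $\omega$ of length less than $j$ satisfies
$$\sum_{e\in\Gamma}W(\omega e)\ge\vartheta\sqrt q\,W(\omega)>0.$$

For this $\omega$ we have $|E|\le4q/\vartheta^2$. The points of $\Gamma\setminus E$ contribute at most $\vartheta\sqrt q\,W(\omega)/2$ to the last sum. By Cauchy–Schwarz, $|E\cap\Gamma|\ge\vartheta^2q/4$. This exceeds $\sqrt{K|E|}$, because $\sqrt q\ge K^{20}>8K^{18.5}$. Hence $\varphi$ is found. □

The algorithm takes time $q^{O(J)}=\mathrm{poly}(n)$. Lemma 4.1, with $m=n$, completes the proof of Theorem 3.1. □

## 5. An upper bound for all SQ-learnable classes

**Theorem 5.1.** If $F$ is SQ-learnable, then a pair algorithm finds an $\epsilon$-close collection of members of $F_n$ in time $r^{O(r)}\mathrm{poly}(n,1/\epsilon)$, with inverse tolerance bounded in the same way. The implied constants depend only on $F$.

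Queries can be answered by sampling. So $F$ is ss-learnable in the sense of Board and Pitt, and the time is polynomial even for $r=O(\log n/\log\log n)$.

The algorithm improves a vector-valued predictor of the label until it passes a family of tests. If two concepts were then still mixed in a small cell, we could reweight them to look identical to the SQ learner, which is impossible. We first show that pairs simulate labels written in an unknown basis.¹

**Lemma 5.2.** A pair algorithm can answer up to $T$ adaptively chosen functions $\psi_i:\{0,1\}^n\to[-1,1]$ with vectors in $\mathbb R^r$, at cost and overhead $\mathrm{poly}(T,r,1/\nu)$, so that the following holds. At every stage there is an orthonormal basis $u_1,\dots,u_r$ for which each answer so far is within $\nu$ of $\mathbb E[u_{c(x)}\psi_i(x)]$.

*Proof.* Let $W_t$ be the $r\times t$ matrix with entries $\mathbb E[1_{f_a}\psi_i]$. The entries of $W_t^TW_t$ are the pair statistics $\mathbb E[b\,\psi_i(x)\psi_j(x')]$. Estimate them, take the nearest positive semidefinite matrix of rank at most $r$, and factor it. By Theorem 2.3(4), polynomial accuracy gives a matrix $\hat W_t$ within $\nu'=\nu/(4T)$ of some $OW_t$, with $O$ orthogonal.

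Apply an orthogonal map to $\hat W_t$ so that its first $t-1$ columns are within $3\nu'$ of $\hat W_{t-1}$, and answer with its last column. By the triangle inequality, all answers so far are within $(3T+1)\nu'\le\nu$ of the columns of a single orthogonal image of $W_t$. □

Assume $r\ge2$ and $\epsilon\le1/2$. Let $\mathcal L$ be the SQ learner run with accuracy $\epsilon/(2r)$, and let $\tau\le1/10$ be its tolerance. Put
$$\delta=\frac1{20r^2},\qquad H=(1/\delta+2)^r,\qquad m=\frac{\epsilon}{4rH},\qquad\lambda=\Big(\frac{m\tau}{100r}\Big)^2,$$
$$m'=\frac{m\lambda^2}{8H},\qquad\beta_0=\delta\sqrt\lambda,\qquad\theta=\frac{\tau\beta_0m'}{100},\qquad d=\Big\lceil\log_2\frac{40}{\tau\beta_0}\Big\rceil.$$
The predictor $Z$ maps examples to the unit ball of $\mathbb R^r$, and is initially zero. The *residual* of a function $\psi$ is $R(\psi)=\mathbb E[(u_{c(x)}-Z(x))\psi(x)]$.

**General ss-Learning Algorithm**

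1. Partition the domain into at most $H$ *coarse cells*, according to the grid cube of half-side $\delta$ that contains $Z(x)$. Using estimates, retain all cells of mass at least $2m$ and none of mass below $m$.
2. For each retained cell $B$, find a symmetric matrix $A$ with
$$\lambda I/2\preceq A-\mathbb E[ZZ^T\mid B]\preceq3\lambda I/2,$$
and put $Y=A^{-1/2}Z$. For each power of two $\rho\in[1,4/\sqrt\lambda]$, cover the ball of radius $\rho$ by at most $H$ cubes of half-side $\rho\delta$. Each cube defines a *fine cell*, consisting of the $x\in B$ with $Y(x)$ in that cube.
3. For each fine cell $C$ of mass at least $m'$, and for none of mass below $m'/2$, run $\mathcal L$ up to its time bound. Answer each query $\chi$ with $\frac12\mathbb E[\chi(x,0)+\chi(x,1)\mid C]$, within $\tau/2$. Treat the error indicator of the output hypothesis as one more query.
4. On $C$, let $\zeta,\zeta'\in[-1,1]^r$ be the normalized coordinates of $Z$ and $Y$ within their cubes. The *tests* are the functions $1_B$ and all products $1_C\cdot\psi\cdot\pi$. Here $\psi$ is $1$, $\chi(\cdot,0)$ or $\chi(\cdot,1)$ for a query $\chi$ of the run on $C$, and $\pi$ is a monomial of degree at most $d$ in $\zeta$ or in $\zeta'$.
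5. Estimate the residual of each test within $\theta/4$. If some test $\psi$ has an estimate $\hat R$ with $\|\hat R\|>\theta$, replace $Z$ by the projection of $Z+\psi\hat R$ onto the unit ball, and return to step 1. Otherwise stop.

An update lowers $\mathbb E\|u_{c(x)}-Z\|^2$ by at least $2\langle R(\psi),\hat R\rangle-\|\hat R\|^2\ge\theta^2/2$. So there are at most $2/\theta^2$ updates. At the end, every test has residual of norm at most $2\theta$. Write $Z_a=\langle u_a,Z\rangle$.

**Lemma 5.3.** When the algorithm stops, let $B$ be a retained cell and let $f_a$ be its most likely concept. Then $D(f_b\mid B)\le2\sqrt\lambda$ for every $b\ne a$.

*Proof.* Because $1_B$ is a test, $D(f_b\mid B)\le\mathbb E[Z_b\mid B]+2\theta/m$. It therefore suffices to show that $\mathbb E[Z_b^2\mid B]\le2\lambda$. Suppose otherwise.

We first find a fine cell on which $Z_a$ and $Z_b$ are positive and vary by bounded factors. Write $Z_b=\sqrt{u_b^TAu_b}\,\langle v,Y\rangle$, with $\|v\|=1$. By the choice of $A$,
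$$u_b^TAu_b\ge\lambda,\qquad\mathbb E[\langle v,Y\rangle^2\mid B]\ge\tfrac12,\qquad\mathbb E[\|Y\|^2\mid B]\le r,\qquad\|Y\|^2\le2/\lambda.$$
Points with $\langle v,Y\rangle^2<\max(1,\|Y\|^2)/(8r)$ contribute at most $1/4$ to $\mathbb E[\langle v,Y\rangle^2\mid B]$. The other points therefore have conditional probability at least $\lambda/8$. Assign each of them to a cube containing it, at the scale with $\rho/2<\max(1,\|Y\|)\le\rho$. There are at most $H/\lambda$ cubes, so some fine cell $C$ receives mass at least $m'$.

The cube of $C$ contains a point with $|\langle v,Y\rangle|\ge\rho/(6\sqrt r)$. At its center, therefore, $|\langle v,\cdot\rangle|\ge2\sqrt r\rho\delta$. Similarly, the test $1_B$ gives $\mathbb E[Z_a\mid B]\ge1/(2r)$, so $\langle u_a,\cdot\rangle\ge2\sqrt r\delta$ at the center of the coarse cube. Hence, on $C$,
$$Z_a=\beta_a(1+\langle w,\zeta\rangle),\qquad Z_b=\beta_b(1+\langle w',\zeta'\rangle),$$
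where $\|w\|_1,\|w'\|_1\le1/2$ and $\beta_a,|\beta_b|\ge\beta_0$. If $\beta_b$ were negative, the test $1_C$ would have residual at least $\beta_0m'/2>2\theta$. So $\beta_b$ is positive.

Expand $1/Z_a$ and $1/Z_b$ as geometric series in $\zeta$ and $\zeta'$. The absolute coefficients of each sum to at most $2/\beta_0$, and truncation at degree $d$ causes error at most $2^{-d}/\beta_0$. For $i\in\{a,b\}$ and each $\psi$ of step 4, it follows that
$$\Big|\mathbb E\Big[\Big(\frac{1_{f_i}}{Z_i}-1\Big)\psi\ \Big|\ C\Big]\Big|\le\frac2{\beta_0}\cdot\frac{2\theta}{m'}+\frac{2\cdot2^{-d}}{\beta_0}\le\frac\tau{10}.\tag{2}$$

Let $D'$ be the distribution proportional to $1_C(1_{f_a}/Z_a+1_{f_b}/Z_b)D$. By (2), each query $\chi$ of the run on $C$ has $\mathbb E_{D'}\chi(x,f_a(x))$ within $\tau/4$ of $\frac12\mathbb E[\chi(x,0)+\chi(x,1)\mid C]$. The run is thus valid for the target $f_a$ and the distribution $D'$, so its hypothesis has error at most $\epsilon/(2r)$. But the same estimate, applied to the error indicator, shows that the error is at least $1/2-\tau/4$. This is a contradiction. □

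*Proof of Theorem 5.1.* By Lemma 5.3, estimating $\mathbb E[u_{c(x)}\mid B]$ for a retained cell gives a vector within $\tau/10$ of $u_a$, where $f_a$ is the most likely concept in $B$. A concept of mass at least $\epsilon/(2r)$ puts mass at least $2m>2\sqrt\lambda$ on some coarse cell. That cell is retained, and the concept must be its most likely one. Distinct $u_a$ are $\sqrt2$ apart, so we can keep exactly one vector for each concept found.

With such a vector we can answer the queries of $\mathcal L$ about $f_a$, because
$$\mathbb E\chi(x,f_a(x))=\mathbb E\chi(x,0)+\big\langle u_a,\ \mathbb E[u_{c(x)}(\chi(x,1)-\chi(x,0))]\big\rangle.$$
Output the resulting hypotheses. Their errors sum to at most $\epsilon/2$, and the concepts not found have total mass at most $\epsilon/2$. A point in two hypotheses is misclassified by one of them. So the output is $\epsilon$-close.

The quantities $H$, $1/\lambda$ and $1/\theta$ are all $r^{O(r)}\mathrm{poly}(n,1/\epsilon)$. We have $d=O(r\log r+\log(n/\epsilon))$. Since $(\ln x)^r\le r!\,x$ for $x\ge1$, the number of monomials is at most $2(d+1)^r\le r^{O(r)}n/\epsilon$. Finally, $Z(x)$ is evaluated by replaying the updates in order. This gives the stated bound. □

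## 6. ss-Learning and the log-rank conjecture

Consider finite classes having an SQ learner that, for every $\epsilon$, makes at most $Q/\epsilon$ queries of tolerance $\epsilon/Q$, with no limit on time. Let $\Lambda(Q,r)$ be the supremum, over these classes, of the least cost of a pair algorithm that succeeds on all instances with at most $r$ concepts.

**Theorem 6.1.** There is a constant $C$ such that every $0/1$ matrix of rank at most $d$, where $d\ge2$, has a monochromatic rectangle of density at least $(d\,\Lambda(d^C,d^C))^{-C}$.

The log-rank conjecture asserts that such matrices have deterministic communication complexity $(\log d)^{O(1)}$. Nisan and Wigderson (1995) showed that it suffices for all of them to have monochromatic rectangles of density $2^{-(\log d)^{O(1)}}$. This gives the following.

**Corollary 6.2.** If $\Lambda(Q,r)\le2^{(\log Qr)^{O(1)}}$, then the log-rank conjecture is true.

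*Proof of Theorem 6.1.* Let the matrix be $B(x,v)$, with the uniform measure on rows and on columns. Let $\rho$ be the largest density of a monochromatic rectangle. By complementing and increasing $d$ by one if necessary, assume that at least half the entries are 1. There are at most $2^d$ distinct rows and $2^d$ distinct columns, so $\rho\ge4^{-d}$.

We first construct a concealing scheme. Choose rows $x^1,\dots,x^d$ that span the row space, and put $\Phi(v)=(B(x^i,v)B(x^j,v))_{i,j}$. For all rows $x,x'$, both $B(x,v)$ and $B(x,v)B(x',v)$ are linear functions of $\Phi(v)$.

At least a third of the columns have a fraction $1/4$ or more of ones. Apply Theorem 2.3(5) to their vectors $\Phi(v)$. We obtain a set $\mathcal V$ containing at least a sixth of all columns such that, in suitable coordinates on the span of $\Phi(\mathcal V)$,
$$\mathbb E_{\mathcal V}\Phi\Phi^T=I\qquad\text{and}\qquad\|\Phi(v)\|^2\le\beta=\mathrm{poly}(d)\ \text{ for }v\in\mathcal V.$$

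Draw $m=\lceil136\beta^2\rceil$ columns $v_i$ from $\mathcal V$. Let $\bar\Phi$ and $\Sigma$ be their empirical mean and second moment. By Chebyshev's inequality, with probability at least $1/2$,
$$\|\Sigma-I\|\le1/2\qquad\text{and}\qquad\|\bar\Phi-\mathbb E_{\mathcal V}\Phi\|\le1/(8\sqrt\beta).$$
Condition on this event. The weights $w_i=1+\langle\Sigma^{-1}(\mathbb E_{\mathcal V}\Phi-\bar\Phi),\Phi(v_i)\rangle$ lie in $[3/4,5/4]$ and satisfy $\frac1m\sum_iw_i\Phi(v_i)=\mathbb E_{\mathcal V}\Phi$. Since $w_i^2/2\le\frac34w_i\le w_i^2$, we can write $w_i=w_{i1}+w_{i2}$ with nonnegative terms and $w_{i1}^2+w_{i2}^2=\frac34w_i$.

Put $S=\lfloor(96m\rho)^{-1/6}\rfloor$. For each $s\in[S]$, draw such a tuple $(v_{s,i})_i$ independently, with its weights, and define $p_{s,(i,j)}(x)=w_{s,ij}B(x,v_{s,i})/m$. Then
$$u_s(x)=\mathbb E_{\mathcal V}B(x,v),\qquad V_s(x,x')=\frac3{4m}\mathbb E_{\mathcal V}[B(x,v)B(x',v)].$$
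Neither depends on $s$, so the scheme is concealing, with density at least $1/4$ and $r=256m$. If $S$ is too small for Lemma 3.4, then $1/\rho\le\mathrm{poly}(d)$ and we are done. Otherwise take a fully independent realization. With probability at least $1-7/S$, it requires cost greater than $S^{1/5}$.

We now show that its concepts are learnable. A *halfspace* of rows is a set obtained by thresholding a linear combination of the columns, and halfspaces of columns are defined symmetrically. There are $2^{O(d^2)}$ of each. Consider two kinds of event.

- A given halfspace of rows, of density at most $1/N$, contains $x_z$ for $t$ values of $z$.
- A given halfspace of columns, of density at most $1/(12mS)$, meets $t$ of the tuples.

In the second case each tuple meets the halfspace with probability at most $1/S$. So each event has probability at most $1/t!$. For a suitable $t=O(d^2)$ we can therefore fix a hard realization in which none of these events occurs.

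Let $\mu$ be a $2t$-spread distribution on one of its concepts, and put $\eta=1/(16d+16)$. Choose a basis of columns of maximum volume, so that every column is a combination of these with coefficients in $[-1,1]$. Then $d$ queries of tolerance $\eta/(2d)$ determine $\mathbb E_\mu B(x_z,v)$ within $\eta/2$ for every $v$. List the pairs $(s,i)$ whose columns have estimate at least $1-\eta/2$. The pair belonging to the target is listed, since its true value is 1.

Suppose that at least $2mt$ pairs are listed. Let $X'$ be the set of rows whose average over the list is at least $1-2\eta$. By Markov's inequality $X'$ has $\mu$-mass at least $1/2$. It thus contains $x_z$ for at least $t$ values of $z$, and has density greater than $1/N$.

Let $\mathcal V'$ be the set of columns whose average over $X'$ is at least $1-4\eta$. It contains at least half of the list. So it meets at least $t$ tuples, and has density greater than $1/(12mS)$.

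At most a fraction $4\eta$ of the entries of $X'\times\mathcal V'$ are zero. Theorem 2.3(6) gives a monochromatic rectangle of density greater than $1/(96mS^6)\ge\rho$, which is impossible. So the list yields only $\mathrm{poly}(d)$ candidate concepts.

Since $\log N=O(d)$, Lemma 4.1 places all the concepts in a class with $Q=\mathrm{poly}(d)$. Hence $S^{1/5}\le\Lambda(d^C,d^C)$ for a suitable $C$. The theorem follows, because $1/\rho\le96m(S+1)^6$. □

## 7. Conclusion

For distribution-free learning by statistical queries, pairs can always replace labels. If the exponent of $n$ is to stay fixed, an overhead of $r^{O(r)}$ suffices, and an overhead exponential in a power of $r$ is sometimes necessary.

Three questions remain. In Corollary 3.2 the power $\eta$ decreases as the exponent of $n$ grows, and we do not know whether a single $\eta$ works for all exponents. We have not extended the lower bound to algorithms that inspect individual pairs. Finally, it would be interesting to know whether a familiar class, such as decision lists or halfspaces, has a superpolynomial lower bound of the same kind.

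## Notes

1. Linear algebra in Section 5 is carried out to accuracy inverse-polynomial in the stated running time. The inequalities leave room for the rounding errors.
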